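# On the Number of Combinatorial Types of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameter space of a rectifier network falls into pieces on which the partition of the input space has a fixed combinatorial type. Montúfar, Pascanu, Cho and Bengio (2014) asked how many of these pieces have a given number of linear regions. We answer this question for wide and deep networks, with the sharp constant in the exponent. Consider $d$ inputs, $L$ hidden layers of width $n$ and $N$ parameters, where $L\to\infty$ and $dL=n^{o(1)}$. The maximal number of regions is $R_*^{1-o(1)}$, with $R_*=(n+1)^{dL}$. We show that, for $0<\alpha\le 1$, the number of types with at most $R_*^{\alpha}$ activation regions is
$$R_*^{\left(1+\frac1{2d}-\frac{(1-\alpha)^2}{2}+o(1)\right)N}.$$
In particular, almost all types have $R_*^{1-o(1)}$ regions. If one counts only the regions that are visible in the computed function, the dependence on their number disappears. For fixed $d\ge2$, every number of linear regions from $n^{20}$ up to $R_*^{1-o(1)}$ is attained by $R_*^{(1+1/(2d)+o(1))N}$ non-isomorphic adjacency graphs.

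## 1 Introduction

A neural network with rectifier units cuts its input space into polyhedra and computes an affine function on each of them. Counting these regions has become a standard way to compare architectures. Pascanu et al. (2014) and Montúfar et al. (2014) showed that the count can grow exponentially with the depth, and Raghu et al. (2017) and Serra et al. (2018) gave upper bounds of comparable growth. On the other hand, Hanin and Rolnick (2019) showed that at a random initialization the expected number of regions in a bounded domain is only polynomial in the number of units. Exponential complexity is therefore often regarded as a feature of a few special constructions.

Neither the maximum nor the mean tells us how many different partitions an architecture can produce, or what most of them look like. Montúfar et al. (2014) raised this problem in their Section 2.5 and again in their closing paragraph. They proposed to group the parameters according to the combinatorial structure of the linear regions, and to count the groups with a prescribed number of regions.

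With one hidden layer this is a classical problem on hyperplane arrangements (Goodman and Pollack, 1986; Alon, 1986). For deep networks, the relevant polyhedral complexes were described by Grigsby and Lindsey (2022) and Masden (2022), and their stability under changes of the parameters was studied by Grigsby et al. (2022). Recently, Finkel et al. (2026) compared several notions of equivalence and classified the shallow networks with two inputs and no biases. We know of no earlier asymptotic count for deep networks.

We obtain such a count, together with its dependence on the number of regions. It shows that nearly maximal complexity is the rule among combinatorial types. The types with substantially fewer regions form a tiny minority, whose size is governed by an explicit parabola. We also treat the coarser classification by the adjacency graph of the linear regions of the computed function. For two or more inputs it has the same total count, to first order in the exponent, but this count is already reached with polynomially many regions.

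Our upper bound combines the counting of sign conditions (Warren, 1968; Bartlett et al., 1998, 2019) with the random sampling method of Clarkson and Shor (1989). Our lower bound builds on the space folding of Montúfar et al. (2014) and the bit extraction of Bartlett et al. (1998, 2019). It uses the input regions identified by a folding as guesses for the digits of a weight, and silences the wrong guesses before they can be subdivided further.

## 2 Feedforward Neural Networks and their Combinatorial Types

In this section we define the pieces of parameter space that we count, recall the shallow case, and state the upper bound for deep networks. The proofs are in the appendices.

### 2.1 Definitions

We consider networks with $d$ inputs, $L$ hidden layers of $n$ rectifiers, and one linear output. Writing $(z)_+=\max\{0,z\}$, the pre-activations are
$$f_1(x)=\mathbf W_1x+\mathbf b_1,\qquad f_{l+1}(x)=\mathbf W_{l+1}\,(f_l(x))_++\mathbf b_{l+1},$$
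and the computed function is $F_\theta=f_{L+1}$. Let $N_l$ be the number of weights and biases in the first $l$ layers. The parameter $\theta$ ranges over $\mathbb R^N$, where $N=N_{L+1}$.

**Definition 1.** The *sign vector* of an input lists the signs, in $\{-,0,+\}$, of its $nL$ hidden pre-activations. The inputs with a given sign vector form a *cell*, and the $d$-dimensional cells are the *activation regions*. The *type* of $\theta$ is the set of sign vectors of all inputs. A type is *open* if the parameters having it include a non-empty open set.

Cells are relatively open polyhedra. The type determines their face poset, and hence the number of activation regions (see Appendix A.1).

There are several reasonable ways to count pieces of parameter space. We use a coarse one and a fine one.

- $T_-(R)$ is the number of open types with at most $R$ activation regions, up to permutations of the units within each layer.
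- $T_+(R)$ is the total number of connected components of the sets $\{\theta:\theta\text{ has type }\tau\}$, over all types $\tau$ with at most $R$ activation regions.

The plain number of types lies between the two.

A *linear region* of $F_\theta$ is a maximal connected open set on which $F_\theta$ is affine. It may contain many activation regions; see Stargalla et al. (2025) for a comparison of the definitions in use. The *adjacency graph* of $F_\theta$ has the linear regions as vertices. Two are joined if their closures meet in dimension $d-1$.

Our results are expressed in terms of
$$R_*=(n+1)^{dL},\qquad \Phi(\alpha)=1+\frac1{2d}-\frac{(1-\alpha)^2}{2},\qquad \varepsilon=\frac1{\sqrt L}+\frac{\log (dL)}{\log n}.$$
Throughout, we assume that $\varepsilon$ is below a sufficiently small constant. In particular $N=(1+O(\varepsilon))n^2L$. Constants are absolute, except in Section 4 and Appendix C, where they may depend on $d$.

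### 2.2 Shallow Neural Networks

A single hidden layer defines a hyperplane arrangement. An arrangement of $m$ hyperplanes in $\mathbb R^d$ has at most $\sum_{j\le d}\binom mj\le(m+1)^d$ regions (Zaslavsky, 1975), and its total number of faces is at most
$$\sum_{j\le d}2^j\binom mj\le(2m+1)^d.\tag{1}$$
By duality, the types of one layer correspond, up to orientations, to order types of point configurations. For fixed $d$ there are $n^{(d^2+o(1))n}$ of them (Goodman and Pollack, 1986; Alon, 1986). Every open type is in general position, so all open types have the same number of regions.

### 2.3 Deep Neural Networks

Applying the bound for arrangements once per layer shows that a deep network has at most $R_*$ activation regions. The folding construction of Montúfar et al. (2014) attains at least $\lfloor n/d\rfloor^{d(L-1)}=R_*^{1-O(\varepsilon)}$.

The type is determined by the signs of certain polynomials in $\theta$, with one small family of polynomials for each cell. Counting their sign conditions one layer at a time gives $R_*^{O(NL)}$ types. This exponent is too large by a factor of order $L$, and we improve it in two steps.

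First, a piece of $\mathbb R^N$ can be recovered from at most $N$ of its cells and a little side information. We count these tuples of cells by treating one input point in each cell as an additional unknown. Layer $l$ then involves $N_l+dN$ unknowns, each of which contributes a factor of about $n$. Summing over the layers gives about $n^{(d+1/2)NL}$ types.

Second, suppose that there are only $R$ regions. Then $N_l$ cells locate the parameters of the first $l$ layers so well that, in these layers, each further cell has only about $R$ possibilities. We make this precise by random sampling and apply it at a sequence of depths. The outcome is the following bound.

**Proposition 2.** For $0<\alpha\le1$ we have $T_+(R_*^\alpha)\le R_*^{(\Phi(\alpha)+O(\varepsilon))N}$.

## 3 Types with a Given Number of Activation Regions

We now show that Proposition 2 is sharp, even for the coarse count $T_-$.

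### 3.1 Illustration of the Construction

We use almost all weights of the network as memory. The leading digits of the input select a stored weight $w$ and one of its bits. The network is arranged so that a certain sign vector occurs exactly when this bit is $1$. The number of types is then governed by the number of base-$n$ digits of $w$ that the network can read.

Suppose that $w$ sits in layer $\lambda L$. Each later layer can extract one digit of $w$ by folding the real line. It can also fold the $d$ input coordinates, which identifies about $n^d$ boxes. We regard the index of a box as a guess for $d$ further digits. After about $\sqrt L$ layers we compare the guesses with $w$, and switch off an entire layer on the boxes that guessed wrongly. These boxes are never subdivided again. Thus the later layers read $(d+1)(1-\lambda)L$ digits and create few regions.

The earlier layers can guess as well. However, their guesses cannot be checked until $w$ is available, and each guess needs a region of its own. With $R_*^\alpha$ regions we can afford $dL\min\{\lambda,\alpha\}$ such digits. The average number of digits per weight is therefore
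$$\int_0^1\Big(dL\min\{\lambda,\alpha\}+(d+1)(1-\lambda)L\Big)\,\mathrm d\lambda=dL\,\Phi(\alpha).$$

### 3.2 Formal Result

Appendix B carries out this construction and shows that it is stable under perturbations of all parameters. Together with Proposition 2, it gives our main result.

**Theorem 3.** There is an absolute constant $C$ such that, for $C\varepsilon\le\alpha\le1$, both $T_-(R_*^\alpha)$ and $T_+(R_*^\alpha)$ are
$$R_*^{\left(1+\frac1{2d}-\frac{(1-\alpha)^2}{2}+O(\varepsilon)\right)N}.$$

Taking $\alpha=1$, the total number of types is $n^{(d+\frac12+O(d\varepsilon))n^2L^2}$. Moreover, $\Phi(\alpha)-\Phi(\alpha-\gamma)\ge\gamma^2/2$ for $\gamma\ge0$. Comparing Theorem 3 at $\alpha$ with Proposition 2 at $\alpha-\gamma$, where $\gamma$ is a large multiple of $\sqrt\varepsilon$, gives the distribution of the number of regions.

**Corollary 4.** Let $C\varepsilon\le\alpha\le 1$. Under either counting convention, the fraction of pieces with at most $R_*^\alpha$ activation regions is
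$$R_*^{-\left(\frac{(1-\alpha)^2}{2}+O(\varepsilon)\right)N}.$$
Among these pieces, all but a fraction $R_*^{-\varepsilon N}$ have at least $R_*^{\alpha-O(\sqrt\varepsilon)}$ activation regions. In particular, almost all pieces of parameter space have $R_*^{1-O(\sqrt\varepsilon)}$ activation regions.

Thus a uniformly chosen type has exponentially many regions, at essentially the largest possible rate per layer.

## 4 Adjacency Graphs with a Given Number of Linear Regions

We turn to the linear regions of the computed function, and we forget which unit created which boundary. For $d=1$ the adjacency graph is a path, so it carries no information beyond its size. In higher dimensions it retains, to first order, as much information as the type.

**Theorem 5.** Fix $d\ge2$. There is a constant $C$ such that, for every integer $R$ with $n^{20}\le R\le R_*^{1-C\varepsilon}$, the functions $F_\theta$ with exactly $R$ linear regions have
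$$R_*^{\left(1+\frac1{2d}+O(\varepsilon)\right)N}$$
non-isomorphic adjacency graphs. The same estimate holds if $R$ is unrestricted. It also holds if one counts the connected components of the corresponding sets of parameters.

The parabola of Theorem 3 is absent here. A wrong guess always costs an activation region, but the output can vanish on all wrong guesses, which merges them into a single linear region. The proof is in Appendix C.

## 5 Conclusions and Outlook

We counted the pieces of the parameter space of a deep rectifier network according to their number of regions. For activation regions, the count is concentrated near the maximal complexity and falls off along a parabola in the exponent. For the linear regions of the computed function, it has the same leading exponent over almost the whole range. This is compatible with the small number of regions seen at random initialization, since the pieces can have very different volumes.

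Our estimates are sharp when the depth tends to infinity and $dL=n^{o(1)}$. They leave open the leading constant at a fixed depth, and at depths polynomial in the width. It would also be interesting to know whether the parabola persists for the face posets of the cells when their sign vectors are forgotten, and how many linear regions a uniformly chosen adjacency graph has.

## A The Upper Bound

We use three standard facts.

- **(F1)** For $r\ge1$, a list of at most $rk$ real polynomials of degree at most $D$ in $k$ variables takes at most $(8eDr)^k$ sign vectors, zeros allowed (Warren, 1968; Goldberg and Jerrum, 1995).
- **(F2)** The common zero set in $\mathbb R^k$ of polynomials of degree at most $D$ has at most $(2D)^k$ connected components (Milnor, 1964).
- **(F3)** The signs of all square minors of a real matrix determine the set of sign vectors in its column space. This is the fact that a chirotope determines the covectors (Björner et al., 1999, Chapter 3).

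We also use that semialgebraic sets are locally connected and have finitely many components. In this appendix $\Gamma=n^{cd}$, where $c$ is a sufficiently large absolute constant.

### A.1 Witnesses

Write $s'\preceq s$ if $s'$ arises from the sign vector $s$ by setting some entries to zero. Given a cell with sign vector $s$, replace the rectifiers that are positive on it by the identity and the others by zero. This turns the pre-activations into $nL$ affine functions. By induction on the layers, an input has sign vector $\preceq s$ exactly when these affine functions have sign vector $\preceq s$ there, and in that case they equal the pre-activations.

Hence the cell is a face of a hyperplane arrangement, and the faces of its closure are the cells with sign vector $\preceq s$. The closures of the activation regions cover $\mathbb R^d$. So the type determines the face poset and the dimensions of the cells. By (1), a network with $R$ activation regions has at most $(2nL+1)^dR$ cells.

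To detect where $F_\theta$ bends, we also record one-sided directional derivatives $\partial_v$. For $l\le L$, the *tests* of layer $l$ at $x$ are the $(2d+1)n$ numbers $f_{l,i}(x)$ and $\partial_vf_{l,i}(x)$, with $v\in\{\pm e_1,\dots,\pm e_d\}$. The tests of layer $L+1$ are the $d$ numbers $\partial_{e_j}F_\theta(x)+\partial_{-e_j}F_\theta(x)$. A *pattern of length $l$* is a list of signs for the tests of layers $1,\dots,l$. It *occurs* at $\theta$ if some input produces it.

The derivative $\partial_v(f)_+$ equals $\partial_vf$ if $f>0$, or if $f=0$ and $\partial_vf>0$. Otherwise it is zero. So, once the pattern of length $l-1$ is given, each test of layer $l$ is a fixed polynomial in $x$ and the first $N_l$ parameters. It is affine in $x$ and has degree at most $l$ in $\theta$.

For a pattern $s$ of length $l$, let $\mathbf M_s(\theta)$ be the matrix with $d+1$ columns whose rows are the coefficient vectors of these affine functions, for layers $1,\dots,l$, followed by the row $(0,\dots,0,1)$. It depends only on the first $l-1$ layers of $s$. The pattern $s$ occurs at $\theta$ exactly when $(s,+)$ is a sign vector in the column space of $\mathbf M_s(\theta)$.

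Let $\mathcal P_s$ list the square minors of $\mathbf M_s$ and the first $N_l$ coordinates of $\theta$. This list has at most $A=n^{O(d)}$ members, of degree at most $D=(d+1)(L+1)$. By (F3), their signs determine whether $s$ occurs.

A *witness* is a pair $u=(s,\chi)$, where $s$ is a pattern of positive length and $\chi$ is the sign vector of $\mathcal P_s$ at some parameter where $s$ occurs. The witness *occurs* at $\theta$ if $\mathcal P_s$ has sign vector $\chi$ at $\theta$; then $s$ occurs there too. Witnesses can be truncated to any smaller length, since truncating $s$ replaces $\mathcal P_s$ by a sublist. Truncation to length $l$ leaves shorter witnesses unchanged.

Let $U_l$ be the set of witnesses of length at most $l$, and let $U=U_{L+1}$. By (F1), $\log|U|\le n^{O(1)}$. The *record* $\mathcal W(\theta)\subseteq U$ is the set of witnesses occurring at $\theta$. The parameters with a given record form a semialgebraic set, which we call a *record class*.

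**Lemma 6.**

(a) The record determines the type and the adjacency graph.

(b) If $\theta$ has at most $R$ activation regions, then $|\mathcal W(\theta)|+N\le\Gamma R$.

(c) If $\mathcal W(\eta)\subseteq\mathcal W(\theta)$, then $\mathcal W(\eta)=\mathcal W(\theta)$.

*Proof.* For fixed $\theta$, the derivatives are constant on each cell, so the occurring patterns of full length correspond to the cells. This gives the type. It also gives $|\mathcal W(\theta)|\le(L+1)(2nL+1)^dR$, which proves (b).

The function $F_\theta$ is affine across a $(d-1)$-dimensional cell exactly when the tests of layer $L+1$ vanish on it. Removing cells of lower dimension does not disconnect an open connected set. Hence the linear regions arise by merging activation regions across these $(d-1)$-dimensional cells, and the remaining ones give the adjacencies. This proves (a).

For (c) we use induction on the length. Let $s$ be a pattern of length $l$ occurring at $\theta$. Its truncation to length $l-1$ occurs at $\eta$, and so has an extension $s'$ of length $l$ occurring at $\eta$. We have $\mathcal P_{s'}=\mathcal P_s$. The witness of $s'$ at $\eta$ also occurs at $\theta$, so this list has the same signs at both parameters. Hence $s$ occurs at $\eta$, with the same witness as at $\theta$. ∎

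Put $\tilde n=8e(L+2)(2d+1)n$, so that $\log\tilde n=(1+O(\varepsilon))\log(n+1)$.

**Lemma 7.** Let $0\le l'<l\le L+1$ and $m\le N$. Consider the $m$-element subsets of $U_l$ whose members occur at a common parameter and, if $l'>0$, have a prescribed set of truncations to length $l'$. Their number is at most
$$\Gamma^N\prod_{k=l'+1}^{l}\tilde n^{\,N_k+dm}.$$

*Proof.* Order the members. There are at most $(N(L+1))^N$ choices for their lengths and truncations. Their patterns are produced by inputs $x_1,\dots,x_m$ and one parameter $\theta$.

Once the patterns are known up to layer $k-1$, their entries in layer $k$ form a sign vector of at most $(2d+1)nm$ polynomials. These have degree at most $L+2$ in $N_k+dm$ variables, so (F1) allows at most $\tilde n^{N_k+dm}$ choices.

When the patterns are complete, the vectors $\chi$ together form a sign vector of at most $AN$ polynomials in $\theta$. This leaves at most $(8eDA)^N$ choices. ∎

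### A.2 General Position

Fix $R$. Let $G$ be a finite set containing one point from each connected component of each record class with at most $R$ activation regions. By Lemma 6(a), $T_+(R)\le|G|$. We replace the sets on which witnesses occur by closed sets in general position.

Choose $0<a<b$ such that, on $G$, all members of all lists $\mathcal P_s$ take values in the union of
$$I_-=[-b,-a],\qquad I_0=\{0\},\qquad I_+=[a,b].$$
For $u=(s,\chi)$ and $\delta\ge0$ let
$$\Theta_u^\delta=\{\theta:\operatorname{dist}(P(\theta),I_{\chi(P)})\le\delta\text{ for all }P\in\mathcal P_s\}.$$
If $u$ has length $l$, this is a compact subset of $\mathbb R^{N_l}$ times $\mathbb R^{N-N_l}$. The witness $u$ occurs throughout $\Theta^0_u$. For $\eta\in G$, let $X_\eta^\delta$ be the connected component of $\eta$ in $\bigcap_{u\in\mathcal W(\eta)}\Theta_u^\delta$.

We fix $0<\delta<a$ so small that:

- **(P1)** witnesses whose sets $\Theta^\delta_u$ have a common point occur at a common parameter;
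- **(P2)** the sets $X^\delta_\eta$, $\eta\in G$, are pairwise disjoint.

Property (P1) holds for small $\delta$ by compactness, since $U$ is finite. For (P2), the sets $X^\delta_\eta$ are compact, connected and nested in $\delta$, so their intersection over $\delta>0$ is connected. By Lemma 6(c) it lies in the record class of $\eta$, and hence in the component represented by $\eta$. These components are disjoint, and (P2) follows by compactness.

Now let $u=(s,\chi)$ have length $l$. For each $P\in\mathcal P_s$, move each of the two ends of $I_{\chi(P)}$ outwards by an amount in $(\delta/(l+1),\delta/l)$. Let $\Theta_u$ be the set of parameters at which every $P$ lies in its enlarged interval. It is defined by at most $2A$ polynomial inequalities $h\ge0$. We call the pairs $(u,h)$ *constraints*, and we call $u$ the *owner* of $(u,h)$. We have $\Theta_u^0\subseteq\Theta_u\subseteq\Theta_u^\delta$. Choosing all the amounts independently and generically, we obtain:

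- **(P3)** $\Theta_u\subseteq\Theta_{u'}$ whenever $u'$ is a truncation of $u$;
- **(P4)** for each $l$, at most $N_l$ constraints with owners in $U_l$ vanish at any one point.

Property (P3) holds because shorter witnesses have larger intervals. Property (P4) holds because the image of a polynomial map $\mathbb R^{N_l}\to\mathbb R^{N_l+1}$ has measure zero.

Write $S_l(\theta)=\{u\in U_l:\theta\in\Theta_u\}$. Since $\delta<a$, we have $S_{L+1}(\eta)=\mathcal W(\eta)$ for $\eta\in G$.

For each set $E$ of at most $N$ constraints, let $\operatorname{ow}(E)$ be its set of owners. Fix a set $Z_E$ with one point in each component of the common zero set of $E$ in $\mathbb R^N$. By (F2), for every set $\sigma$ of at most $N$ witnesses,
$$\sum_{E:\ \operatorname{ow}(E)=\sigma}|Z_E|\le(2AN+1)^N(2D)^N\le\Gamma^N.\tag{2}$$

The next lemma adapts a familiar argument for finding sample points in semialgebraic sets (Basu et al., 2006, Chapter 13). What matters here is that the sample point lies in the sets of all the owners.

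**Lemma 8.** Let $V\subseteq U_l$ and $\theta\in\mathbb R^N$. Let $X$ be the component of $\theta$ in $\bigcap_{u\in S_l(\theta)\cap V}\Theta_u$. Then there are a set $E$ of at most $N_l$ constraints and a point $z\in Z_E\cap X$ such that
$$S_l(z)\cap V=(S_l(\theta)\cap V)\cup\operatorname{ow}(E).$$

*Proof.* Write $S(y)=S_l(y)\cap V$. Let $E(y)$ be the set of constraints that vanish at $y$ and have their owner in $S(y)$. Call $y\in X$ *admissible* if $S(y)=S(\theta)\cup\operatorname{ow}(E(y))$. The point $\theta$ is admissible. Choose an admissible $y$ for which $E=E(y)$ has maximal size. By (P4), $|E|\le N_l$.

Let $Y$ be the component of $y$ in the zero set of $E$, and let
$$Y'=\{y'\in Y\cap X: S(y')=S(y),\ E(y')=E\}.$$
The set $Y'$ is open in $Y$. Indeed, strict inequalities persist nearby, the sets $\Theta_u$ are closed, and $Y$ is locally connected.

Let $y'$ be a limit of points of $Y'$. Then $y'\in Y\cap X$, $S(y')\supseteq S(y)$ and $E(y')\supseteq E$. If $u\in S(y')\setminus S(y)$, then $y'$ is a boundary point of $\Theta_u$, so $u$ owns a constraint in $E(y')\setminus E$. Thus $y'$ is admissible. Maximality gives $E(y')=E$, and so there is no such $u$. Hence $Y'$ is also closed, and $Y'=Y$. Take $z\in Z_E\cap Y$. ∎

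### A.3 Random Sampling

For $r\ge1$, call a set $\sigma\subseteq U_l$ *$(l,r)$-light* if $\sigma\subseteq S_l(\theta)$ for some $\theta$ with $|S_l(\theta)|\le r$. Define
$$\Psi_l(m,r)=\sum_{\sigma\ (l,r)\text{-light},\ |\sigma|\le m}r^{-|\sigma|}.$$
We have $\Psi_l(m,r)\ge1$, because $S_l(\theta)$ is empty when the parameters of the first layer are large.

**Lemma 9.** For $1\le l\le L+1$ and $r\ge1$:

(a) $\Psi_l(N,r)\le\Gamma^{4N}\,\Psi_l(N_l,\Gamma r)$.

(b) $\Psi_l(N_l,r)\le\Gamma^{2N}\,\tilde n^{(d+1)(l-l')N_l}\,\Psi_{l'}(N,r)$ for $1\le l'<l$.

(c) $\Psi_l(N,r)\le\Gamma^{2N}\,\tilde n^{N_1+\dots+N_l}$ if $r\ge\tilde n^{dl}$.

*Proof.* By (P1), the members of a light set occur at a common parameter. Part (c) follows from Lemma 7 with $l'=0$, by summing over $m$.

By (P3), the truncations to length $l'$ of an $(l,r)$-light set form an $(l',r)$-light set, which is no larger. So (b) also follows from Lemma 7, using $N_k+dm\le(d+1)N_l$.

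For (a), let $\Delta$ be the number of distinct sets $S_l(\theta)$. By (F1), $\log\Delta\le n^{O(1)}$. Hence there is an integer $M\ge N$ with $8M\le\Gamma$ and $e^M\ge\Delta(|U|+1)^N$.

Let $V\subseteq U_l$ contain each witness independently with probability $1/r$. Then $\Psi_l(N,r)$ is the expected number of $(l,r)$-light subsets of $V$ of size at most $N$. Call $V$ *fair* if, for all $\theta$,
$$|S_l(\theta)|\le r\ \Rightarrow\ |S_l(\theta)\cap V|\le M,\qquad |S_l(\theta)|>8Mr\ \Rightarrow\ |S_l(\theta)\cap V|>2M.$$
For a fixed set $S_l(\theta)$, the first implication fails with probability at most $1/M!\le e^{-M}$. By Markov's inequality applied to $e^{-|S_l(\theta)\cap V|}$, the second fails with probability at most $e^{2M-8(1-1/e)M}\le e^{-M}$. So $V$ is unfair with probability at most $(|U|+1)^{-N}$, and unfair samples contribute at most $1$ to the expectation.

Suppose that $V$ is fair and that $\sigma\subseteq S_l(\theta)\cap V$, where $|S_l(\theta)|\le r$ and $|\sigma|\le N$. Lemma 8 gives $E$ and $z$ with
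$$\sigma\cup\operatorname{ow}(E)\subseteq S_l(z)\cap V,\qquad |S_l(z)\cap V|\le M+N_l\le 2M.$$
Fairness yields $|S_l(z)|\le8Mr\le\Gamma r$. Thus $\sigma'=\operatorname{ow}(E)$ is an $(l,\Gamma r)$-light subset of $V$ of size at most $N_l$. Given $\sigma'$, there are at most $\Gamma^N$ choices of $z$ by (2), and then at most $(2M+1)^N\le\Gamma^N$ choices of $\sigma$. Taking expectations, and summing over all $(l,\Gamma r)$-light sets $\sigma'$ of size at most $N_l$, we get
$$\Psi_l(N,r)\le1+\Gamma^{2N}\sum_{\sigma'}r^{-|\sigma'|}\le1+\Gamma^{3N}\Psi_l(N_l,\Gamma r).$$
This implies (a). ∎

*Proof of Proposition 2.* Let $R=R_*^\alpha$, $l_0=\lceil\alpha L\rceil$ and $r=\Gamma\tilde n^{dl_0}\ge\Gamma R$. Apply Lemma 8 with $V=U$ to each $\eta\in G$. By (P2), the resulting points $z$ are distinct. By Lemma 6(b), the sets $\operatorname{ow}(E)$ are $(L+1,r)$-light. With (2) this gives
$$|G|\le\Gamma^Nr^N\,\Psi_{L+1}(N,r).$$

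Choose $l_0<l_1<\dots<l_m=L+1$ such that $m$ and all gaps are $O(\sqrt L)$. Apply parts (b) and (a) of Lemma 9 alternately to descend to $l_0$, and then apply part (c). The second argument of $\Psi$ only increases, so the hypothesis of (c) is satisfied. We obtain $|G|\le\Gamma^{O(N\sqrt L)}\tilde n^{\,\omega}$, where
$$\omega=dl_0N+\sum_{k\le l_0}N_k+(d+1)\sum_{j=1}^m(l_j-l_{j-1})N_{l_j}.$$
Since $N_l\le l\,n(n+1)$,
$$\omega\le NL\Big(d\alpha+\frac{\alpha^2}2+(d+1)\frac{1-\alpha^2}2+O(d\varepsilon)\Big)=dNL\big(\Phi(\alpha)+O(\varepsilon)\big).$$
Finally, $\Gamma^{\sqrt L}=R_*^{O(\varepsilon)}$. Therefore
$$T_+(R_*^\alpha)\le|G|\le R_*^{(\Phi(\alpha)+O(\varepsilon))N}.\tag{3}$$
∎

## B The Lower Bound

Here we prove Theorem 3. Since $T_-\le T_+$, it remains to bound $T_-$ from below.

Let $p=\lfloor\sqrt{n(1-1/L)}\rfloor$, let $q$ be the largest power of two not exceeding $n/(dL^2)$, and put $K=\lfloor\sqrt L\rfloor$ and $Q=q^K$. The network consists of an address stage of $O(1)$ layers, followed by $J+1$ blocks of $K+O(1)$ layers each. We take $J$ as large as possible while leaving room for one more such block, which is used in Appendix C. Then
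$$p^2=(1-O(\varepsilon))n,\qquad\log q=(1-O(\varepsilon))\log n,\qquad JK=(1-O(\varepsilon))L.\tag{4}$$
Each layer uses at most $p^2$ memory units and $O(dq)\le n/L$ other units. Unused units have zero weights and bias $-1$. We fix an integer $0\le J_0\le J$, to be specified at the end.

### B.1 Building Blocks

**Registers.** A real number $z$ is carried through a layer by the two units $(z)_+$ and $(-z)_+$. We keep $O(d)$ such registers. Affine operations are absorbed into the next layer. A continuous piecewise linear function of one register with $O(q)$ pieces takes one layer and $O(q)$ units.

**Folding.** On $[-qh,qh]$, the function $\operatorname{dist}(z,h\mathbb Z)$ is a linear combination of the units $(z-ih/2)_+$ with $-2q\le i<2q$. Compose these combinations for $h=q^{K-1},\dots,q,1$, in this order. This gives a function $\Lambda$, computed by $K$ layers of width $4q$, with
$$\Lambda(z)=\operatorname{dist}(z,\mathbb Z)\quad\text{for }|z|\le Q.$$
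Each step is $1$-Lipschitz on its range of inputs. So, if $z$ ranges over a subinterval of $[-Q,Q]$ of length at most $1/2$, then at most two pre-activations in each layer ever vanish. Define
$$\pi(z)=(\Lambda(z)-\tfrac14)_++\operatorname{dist}\big(z,[-\tfrac14,Q-\tfrac34]\big),\qquad\rho(z)=\Lambda(z+\tfrac14)-\tfrac14.$$
Then $\pi(z)=0$ exactly when $z$ is within $1/4$ of some $X\in\{0,\dots,Q-1\}$. In that case $\rho(z)=z-X$.

**Gates.** The address stage ends with a layer called gate $0$, and block $t$ ends with gate $t$. A gate carries the registers and has one further unit with pre-activation $1$, whose output is the *flag* $\varphi$. In addition, we subtract $\lambda_t\Pi_t$ from all $n$ pre-activations of gate $t$. Here $\Pi_t\ge0$ is a *penalty* computed by the preceding layers, and $\lambda_t>0$ is chosen in Section B.3.

Let $\Omega_t\subseteq\mathbb R^d$ be the zero set of $\Pi_t$. On $\Omega_t$ the gate leaves the registers unchanged and $\varphi=1$. Elsewhere $\varphi<1$. The flag is kept in a register until the next gate.

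### B.2 The Network

**Stored weights.** Each of the blocks $\beta=1,\dots,J$ contains $K$ consecutive *folding layers*. Each of these has $p^2$ memory units, indexed by $\{0,\dots,p-1\}^2$. The $(K-1)p^4$ weights between these units are the *stored weights* of the block. Each has the form
$$w=\sum_{t=1}^J\sum_{c=0}^dw_{t,c}B_{t,c},\qquad B_{t,c}=(8Q)^{(d+1)(J-t)+d-c},\qquad w_{t,c}\in\{0,\dots,Q-1\}.$$
The terms after position $(t,c)$, in lexicographic order, sum to less than $B_{t,c}/8$.

For a weight in block $\beta$, call position $(t,c)$ *free* if $t>\beta$, or if $t\le\min\{\beta,J_0\}$ and $c\ge1$. The digits in free positions are arbitrary, and all other digits are zero. Put $H=(8Q)^{2(d+1)J+1}$, which exceeds $(1+w)^2$ for every stored weight $w$.

**Addresses.** An *address* is a tuple $(\beta,\kappa,\mathbf i_0,\mathbf i_1,t^*,c^*,b^*)$ with
$$1\le\beta,t^*\le J,\quad2\le\kappa\le K,\quad\mathbf i_0,\mathbf i_1\in\{0,\dots,p-1\}^2,\quad0\le c^*\le d,\quad0\le b^*<\log_2Q.$$
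It names the stored weight $w$ of block $\beta$ that leads from unit $\mathbf i_{(\kappa-1)\bmod2}$ of folding layer $\kappa-1$ to unit $\mathbf i_{\kappa\bmod2}$ of folding layer $\kappa$. The *bit* of the address is the coefficient of $2^{b^*}$ in the binary expansion of $w_{t^*,c^*}$. We also write an address as nine integers $a_1,\dots,a_9$, where $a_i$ ranges over a set $A_i\subseteq\{0,\dots,q-1\}$.

**Address stage.** Start with $\xi_1=x_1$. For $i=1,\dots,9$, one layer computes piecewise linear functions of $\xi_i$ that equal $a$ and $a^2$ on $a+[-\frac14,\frac14]$, for each $a\in A_i$. We store them as the registers $a_i$ and $a_i^2$, and put $\xi_{i+1}=4q(\xi_i-a_i)$. The same layer contains the *marker units* $(\xi_i-a-\frac12)_+$ for $0\le a<q$. Set
$$\Pi_0=\sum_{i=1}^9\operatorname{dist}\big(\xi_i,A_i+[-\tfrac14,\tfrac14]\big)+\sum_{j=2}^d(|x_j|-Q)_+,$$
and initialize the registers $y=(Q\xi_{10}/q,x_2,\dots,x_d)$, $r=0$ and $v=0$.

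The set $\Omega_0$ consists of disjoint closed boxes, one for each address. On each box, the address registers hold that address and $y$ is an affine bijection onto $[-Q,Q]^d$. The marker units have no zero pre-activation there, and their signs determine the address.

**Reading a weight.** Memory unit $\mathbf i$ in folding layer $k$ of block $t$ has the pre-activation
$$1+(\text{input through its stored weights})-H\Big[(\beta-t)^2+(\kappa-k)(\kappa-k-1)+\|\mathbf i_{k\bmod2}-\mathbf i\|^2\Big],$$
where the second term is absent for $k=1$. The bracket is an affine function of the address registers. On $\Omega_{t-1}$ it is a non-negative integer, and it vanishes only for the two units joined by the named weight $w$. These two units have outputs $1$ and $1+w$. By the choice of $H$, all other memory units have negative pre-activations.

We accumulate the sum $\mu$ of all memory outputs of the block in a register. On $\Omega_{t-1}$, the value $(\mu-2)_+$ is $w$ if $t=\beta$, and $0$ otherwise.

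**Block $t\le J$.** Put $y_0=(r)_+/B_{t,0}$. The folding layers run $2d+1$ copies of $\Lambda$ alongside the memory. This yields $\pi(y_1),\dots,\pi(y_d)$ and the numbers
$$X_c=y_c-\rho(y_c),\qquad c=0,\dots,d.$$
With $O(1)$ further layers we update
$$r\leftarrow r+(\mu-2)_+-\sum_{c=0}^dX_cB_{t,c},$$
$$v\leftarrow v+\sum_{c=0}^d\ \sum_{0\le b<\log_2Q}\Big(\frac{X_c+1/2}{2^{b+1}}-H\big[(t^*-t)^2+(c^*-c)^2+(b^*-b)^2\big]\Big)_+.$$
Using the new value of $r$, we set
$$\Pi_t=(1-\varphi)+\sum_{j=1}^d\pi(y_j)+\Big(|r|-\frac{B_{t,d}}4-H(\beta-t)_+\Big)_++\mathbf 1_{t>J_0}\Big(\sum_{j=1}^dX_j-H(t+1-\beta)_+\Big)_+.$$
Finally we replace $y_j$ by $4Q\rho(y_j)$, for $j=1,\dots,d$.

**Block $J+1$.** Its folding layers run one copy of $\Lambda$, and
$$\Pi_{J+1}=(1-\varphi)+\big(\Lambda(v+\tfrac14)-\tfrac14\big)_+.$$

**Lemma 10.** We have $\Omega_0\supseteq\dots\supseteq\Omega_{J+1}$. Each $\Omega_t$ is a union of at most $q^9Q^{dJ_0}$ disjoint closed boxes. On each of them, the registers at gate $t$ holding the address, $r$ and $v$ are constant, and $y$ is an affine bijection onto $[-Q,Q]^d$. The set $\Omega_{J+1}$ has one box for each address with bit $1$, and no other boxes.

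*Proof.* The term $1-\varphi$ gives the inclusions. Let $1\le t\le J$. The terms $\pi(y_j)$ restrict each box of $\Omega_{t-1}$ to $Q^d$ disjoint boxes, one for each *guess* $(X_1,\dots,X_d)\in\{0,\dots,Q-1\}^d$. On each of these, $r$ and $v$ are constant, and the new $y$ is an affine bijection onto $[-Q,Q]^d$. The last two terms of $\Pi_t$ select some of these boxes. Fix an address, with weight $w$.

If $t<\beta$, then $r\le0$ and $X_0=0$, and the third term of $\Pi_t$ vanishes. The fourth term allows every guess if $t\le J_0$, and only the zero guess if $t>J_0$. So the address has $Q^{d\min\{t,J_0\}}$ boxes.

If $t=\beta$, then again $X_0=0$, and the fourth term vanishes. The new $r$ is $w$ minus the number whose digits are the values $X_c$ found in blocks $1,\dots,t$. This is an integer multiple of $B_{t,d}$, plus the tail of $w$ after position $(t,d)$. Hence $|r|\le B_{t,d}/4$ holds exactly when all these values equal the digits of $w$. The digits in non-free positions are zero, so the correct sequence of guesses has not been excluded earlier. Exactly one box remains, and on it $r$ is the tail of $w$.

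If $t>\beta$, then $y_0\in w_{t,0}+[0,\frac18)$, so $X_0=w_{t,0}$. As before, exactly one guess survives, namely $X_c=w_{t,c}$, and $r$ becomes the next tail.

Thus each address has one box in $\Omega_J$, and on it $v=(w_{t^*,c^*}+\frac12)/2^{b^*+1}$. The fractional part of $v$ lies in $(\frac12,1)$ if the bit of the address is $1$, and in $(0,\frac12)$ otherwise. So $\Pi_{J+1}$ vanishes on the box exactly in the first case. ∎

### B.3 Stability to Perturbation

We choose $\lambda_0,\dots,\lambda_{J+1}$ in this order. Suppose that the layers before gate $t$ are fixed. Give each box $B$ of $\Omega_t$ a bounded open neighborhood $O_B$, so small that every earlier pre-activation with no zero on $B$ keeps its sign on $\overline{O_B}$. Let $O_t$ be the union of these neighborhoods.

Outside $O_0$, the penalty $\Pi_0$ is at least a positive multiple of $1+\|x\|$, whereas all registers grow at most linearly. We choose $\lambda_0$ so that all pre-activations of gate $0$ are at most $-1-\|x\|$ there. For $t\ge1$, the penalty $\Pi_t$ is positive on the compact set $\overline{O_0}\setminus O_t$. We choose $\lambda_t$ so that all pre-activations of gate $t$ are at most $-1$ on this set.

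This defines a parameter $\theta$ for each choice of the free digits.

**Lemma 11.** There is an absolute constant $C$ such that every $\theta'$ sufficiently close to $\theta$ has at most $R_*^{J_0/J+C\varepsilon}$ cells. Moreover, the free digits can be recovered from the type of $\theta'$, by a rule that does not depend on them.

*Proof.* As $\theta'\to\theta$, the pre-activations change by $o(1)(1+\|x\|)$, uniformly in $x$. So the strict sign conditions just imposed also hold for $\theta'$.

For an input $x$, let $t$ be the first index with $x\notin O_t$, and let $t=J+2$ if there is none. If $t\le J+1$, then all pre-activations of gate $t$ are negative, so the signs from that gate onwards depend only on $t$. If $t\ge1$, then $x\in O_B$ for one of the at most $q^9Q^{dJ_0}$ boxes $B$ of $\Omega_{t-1}$. Fix $t$ and $B$, and count the sign vectors layer by layer.

In a folding layer before gate $t-1$, only $O(d)$ pre-activations have a zero on $B$. They belong to the registers and to at most two units in each copy of $\Lambda$, because the argument of each copy ranges over an interval of length at most $1/2$. Such a layer multiplies the count by at most $3^{O(d)}$.

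The remaining layers whose signs are not fixed number $O(J+K)=O(\sqrt L)$. By (1), each of them multiplies the count by at most $(2n+1)^d$. The number of cells is therefore at most
$$(J+3)\,q^9Q^{dJ_0}\,3^{O(dL)}(2n+1)^{O(d\sqrt L)}\le R_*^{J_0/J+C\varepsilon}.$$

For the second claim, we show that an address has bit $1$ exactly when the type contains a sign vector in which all flag units are positive and the marker units spell that address. If the bit is $1$, any point of the corresponding box of $\Omega_{J+1}$ has such a sign vector. Conversely, an input with all flags positive lies in $O_0$, and then in $O_B$ for some box $B$ of $\Omega_{J+1}$. Its marker units spell the address of $B$, whose bit is $1$ by Lemma 10. ∎

*Proof of Theorem 3.* Take $J_0=\lfloor(\alpha-C\varepsilon)J\rfloor$, with $C$ as in Lemma 11. The types partition $\mathbb R^N$ into finitely many semialgebraic sets, so every neighborhood of $\theta$ contains parameters of an open type. By Lemma 11, different choices of the free digits thus give different open types, each with at most $R_*^\alpha$ activation regions. By (4), the number of free bits is
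$$(K-1)\,p^4\log_2Q\sum_{\beta=1}^J\Big(d\min\{\beta,J_0\}+(d+1)(J-\beta)\Big)=\big(\Phi(\alpha)+O(\varepsilon)\big)N\log_2R_*.$$
Permutations of the units reduce the count by a factor of at most $(n!)^L=R_*^{O(\varepsilon)N}$. This proves the lower bound on $T_-$, and Proposition 2 completes the proof. ∎

## C Adjacency Graphs

*Proof of Theorem 5.* By Lemma 6(a), the parameters with a given adjacency graph form a union of record classes. So (3), with $\alpha=1$, gives all the upper bounds.

For the lower bound, take the network of Appendix B with $J_0=J$, without perturbing it. It has $(\Phi(1)+O(\varepsilon))N\log_2R_*$ free bits. We make these bits visible in the adjacency graph, and then adjust the number of regions.

*Encoding the bits.* Assign to each address the integer $\nu=1+\sum_{i=1}^9a_iq^{i-1}$. It determines the address, and $\nu\le q^9<Q$. After gate $J+1$, use the spare block to compute
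$$z=\min\{\|y\|_1,Q\},\qquad\psi=2(\nu-z)+\Lambda(z),\qquad F^{(1)}=\big(\psi-\lambda(1-\varphi)\big)_+.$$
On a box of $\Omega_{J+1}$, the value $\psi$ is a strictly decreasing function of $z$ that vanishes at $z=\nu$. Its slope alternates between $-1$ and $-3$ on intervals of length $1/2$. In particular, $\psi<0$ on the boundary of the box.

It follows that $\{\psi\ge0\}\setminus\Omega_{J+1}$ is closed. On this set $1-\varphi$ is bounded away from zero and $\psi$ is bounded, because $\overline{O_0}$ is compact and both functions are constant outside $O_0$. So, for large $\lambda$, the function $F^{(1)}$ vanishes outside $\Omega_{J+1}$.

Hence the support of $F^{(1)}$ consists of disjoint convex polytopes $\{\|y\|_1\le\nu\}$, one for each address with bit $1$. The $2^d$ orthants and the $2\nu$ shells divide such a polytope into exactly $2^{d+1}\nu$ linear regions. Their total number $R_1$ is at most $2^{d+1}q^{18}$.

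*Adjusting the count.* Since $R\ge n^{20}$, we can write
$$R-1-R_1=2^dk+m,\qquad k\ge0,\quad2^d\le m<2^{d+1}.$$
Put $Q'=q^{L-2}$. If $C$ is large enough, then $k<(Q')^d$, so $k=\sum_{j<d}k_j(Q')^j$ with $0\le k_j<Q'$.

For each $k_j>0$, choose a grid $G_j\subset\mathbb Z^d$ with $k_j(Q')^j$ points that is a product of integer intervals, each having at most $Q'$ points. The function
$$x\mapsto\big(\tfrac14-\operatorname{dist}_{\ell_1}(x,G_j)\big)_+$$
has one pyramid with $2^d$ linear regions at each grid point. It is computed by $L$ layers of width $O(dq)$: clip each coordinate to the range of the grid, fold it with $L-2$ layers, add the distances lost in clipping, and apply the last rectifier.

We add one more pyramid, $(1-\max_{i\le m}\langle v_i,x-x_0\rangle)_+$, where the $v_i$ are distinct unit vectors whose convex hull contains the origin in its interior. It has $m$ linear regions on its support, and it is computed by a network whose size depends only on $d$.

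Place all these pyramids so that their supports are disjoint from each other and from that of $F^{(1)}$. Compute them in parallel on unused units, which we exempt from the gates, and let $F$ be their sum with $F^{(1)}$.

*Recovering the bits.* The support of $F$ is a finite union of disjoint compact convex polytopes. Since $d\ge2$, its complement is connected, and it forms one linear region. So $F$ has exactly $1+R_1+2^dk+m=R$ linear regions.

Deleting the vertex of this outer region from the adjacency graph leaves one connected component for each polytope. The pyramids give components with fewer than $2^{d+1}$ vertices. The other components have sizes $2^{d+1}\nu$, and these sizes list the addresses with bit $1$.

Thus an adjacency graph with one marked vertex determines all the free bits. Each isomorphism class therefore arises from at most $R\le R_*$ choices of these bits, and there are at least $R_*^{(\Phi(1)-O(\varepsilon))N}$ classes. ∎
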